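\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\ps}{\boldsymbol{\psi}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\Si}{\boldsymbol{\Sigma}}
\newcommand{\vt}{\boldsymbol{\vartheta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cmds}{\mathrm{CMDS}}

\title{Optimal concentration bounds for response-based embeddings of generative models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Data Kernel Perspective Space embedding represents $n$ black-box generative models by points of $\R^d$, using $r$ responses from each model to each of $m$ queries. Acharyya, Agterberg, Park and Priebe bounded its spectral norm error under log-concavity, an exact rank assumption and a signal-to-noise condition. We prove a smaller bound without these three hypotheses. It covers all bounded response distributions and contains no condition number, dimension or logarithmic factor. We then show that the usual embedding is suboptimal, and that subtracting sample variances from the squared dissimilarities repairs it. Matching lower bounds give the minimax rate at every signal strength and every relative eigengap. The usual embedding attains this rate when $r=1$, and the corrected embedding attains it for all $r\ge2$.
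\end{abstract}

\section{Introduction}
A generative model whose weights are hidden can still be compared with other models through its responses. The \textit{Data Kernel Perspective Space} (DKPS) embedding of \citet{helm24a} does this by applying multidimensional scaling to distances between average responses. Its consistency was studied by \citet{ach24}, and inference based on it by \citet{helm24b}. A finite-sample bound was obtained by \citet[Theorem 2]{ach25}, and \citet{helm26} rely on that work for guarantees on model evaluation.

\citet{ach25} leave three questions open. They ask whether their rank assumption can be relaxed, they conjecture that their signal-to-noise condition is necessary, and they ask how to balance queries against replicates. In this paper we strengthen their theorem and address these questions. We remove the rank assumption, the signal-to-noise condition and log-concavity, while reducing the bound. We also prove a better bound for a variance-corrected embedding, and show that no estimator improves on it by more than an absolute constant in the worst case.

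Mathematically, the problem is to estimate scaled eigenvectors of a Gram matrix. \citet{ac20} bound the error of classical scaling by the perturbation of that matrix. Here this route loses the square root of the condition number, because the perturbation grows with the largest eigenvalue. \citet{va25} prove minimax optimality of classical scaling when the noise acts on the dissimilarities rather than on the points. For noisy points, row-wise bounds are given by \citet{little}, \citet{afw22} and \citet{levin26}, under signal-to-noise conditions. The diagonal bias of a noisy Gram matrix can be treated by deletion \citep{afw22} or imputation \citep{zcw22,zc25}. These methods need incoherence, and we do not.

Several ingredients have precedents. For low-rank signals in i.i.d.\ noise, the shape of our rate agrees with the singular subspace rate of \citet{cz18}. From them we also borrow the idea of randomizing the right singular vector in a lower bound. The ratio of an eigenvalue to its gap appears in the low-rank approximation bound of \citet{tvv25}, who require the gap to exceed the noise. Sums of relative gaps are central in \citet{jw20}. The variance correction is the standard unbiased estimate of a squared distance between means \citep{gretton}. It is written down for language model responses by \citet{hu26}, and it is related to the cross-data-matrix method of \citet{ya10}. Our contribution is the error analysis of the two embeddings and the proof that it is optimal.

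Section 2 gives the motivation and Section 3 defines the embeddings. Section 4 states the results and Section 5 discusses them. All proofs are in Section 6.

\subsection{Notations}
Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The $L_q$ norm of a random variable is $|\cdot|_q$. The centering matrix is $\m H=\m I-\m 1\m 1^T/n$. The letters $C,c$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants.

For a symmetric matrix $\m A$ with eigenvalues $\lambda_1(\m A)\ge\dots\ge\lambda_n(\m A)$ and orthonormal eigenvectors $\m u_k(\m A)$, let $\cmds(\m A)\in\R^{n\times d}$ have columns $\max\{\lambda_k(\m A),0\}^{1/2}\m u_k(\m A)$, $k\le d$. Our loss is the pseudometric
\[
\ell(\ps',\ps)=\min_{\m W\in\mathcal O(d)}\|\ps'\m W-\ps\|.
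\]

\section{Background and Motivation}
Models $f_1,\dots,f_n$ answer fixed queries $q_1,\dots,q_m$, and a map $g$ turns each answer into a vector in $\R^p$. Let $F_{ij}$ be the law of $g(f_i(q_j))$ and $\Si_{ij}$ its covariance. We observe $r$ draws $\m x_{ij1},\dots,\m x_{ijr}$ from each $F_{ij}$. We call the array $(F_{ij})$ a \textit{collection}.

Three features of this experiment motivate our work. A language model has finitely many possible responses, so $F_{ij}$ has no density, log-concave or otherwise. The mean responses have no reason to lie exactly in a subspace of the chosen dimension $d$. Finally, responses are expensive, so one would like to keep $r$ small. The existing bound has a term proportional to $1/r$, which remains however many queries are asked.

\section{Description of the two embedding methods}
Let $\bar{\m x}_{ij}=r^{-1}\sum_k\m x_{ijk}$, and let $\m X\in\R^{n\times mp}$ have $i$-th row $m^{-1/2}(\bar{\m x}_{i1}^T,\dots,\bar{\m x}_{im}^T)$. The sample dissimilarities $D_{ii'}$ are the distances between the rows of $\m X$. The population dissimilarities are the distances between the rows of $\E\m X$. Squaring and double centering them gives, respectively,
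\[
\hat{\m B}=\m H\m X\m X^T\m H\qquad\text{and}\qquad \m B=\m M\m M^T,\quad \m M=\m H\,\E\m X .
\]
The target is $\ps=\cmds(\m B)$. The \textit{usual embedding}, analysed by \citet{ach25}, is $\hat\ps=\cmds(\hat{\m B})$. For $r\ge2$, the \textit{corrected embedding} is computed as follows.
\begin{enumerate}
\item For each model compute $v_i=\{mr(r-1)\}^{-1}\sum_{j,k}\|\m x_{ijk}-\bar{\m x}_{ij}\|^2$.
\item For $i\ne i'$ replace $D_{ii'}^2$ by $D_{ii'}^2-v_i-v_{i'}$. Double centering then gives $\tilde{\m B}=\hat{\m B}-\m H\,\mathrm{diag}(v_1,\dots,v_n)\m H$.
\item Return $\tilde\ps=\cmds(\tilde{\m B})$.
\end{enumerate}

Write $\lambda_k=\lambda_k(\m B)$ and $\m u_k=\m u_k(\m B)$. Throughout, $d<n$ and $\lambda_d>\lambda_{d+1}$, so that $\ps$ is determined up to an orthogonal transformation. Put
\[
\rho=\frac{\lambda_d}{\lambda_d-\lambda_{d+1}}\ge1 .
\]
The case $\mathrm{rank}(\m B)=d$ is the case $\rho=1$.

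\section{Theoretical results}
We make one distributional assumption.

\begin{assumption}\label{asm}
The $\m x_{ijk}$ are independent, and $\mathrm{trace}(\Si_{ij})\le\Gamma$ for all $i,j$. For every convex Lipschitz function $h:\R^p\to\R$,
\[
\log\E\exp\{h(\m x_{ijk})-\E h(\m x_{ijk})\}\le\sigma^2\,\mathrm{Lip}(h)^2/2 .
\]
\end{assumption}

The last inequality holds in each of the following cases (see Section \ref{sec:known}).
\begin{enumerate}
\item[(a)] Each $F_{ij}$ is supported in a ball of radius $\sigma$. In particular, responses of norm at most $L$ allow $\sigma^2=\Gamma=L^2$.
\item[(b)] Each $F_{ij}$ has independent coordinates, each confined to an interval of length $\sigma$.
\item[(c)] The standardized responses have a density $e^{-U}$ with $\nabla^2U\succeq\omega^{-2}\m I$, and $\sigma^2=\omega^2\max_{i,j}\|\Si_{ij}\|$.
\end{enumerate}
By (c), the setting of \citet{ach25} is covered with $\sigma\le\omega\sqrt\Gamma$. Their proof also uses independence across models and queries.

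Our bounds are expressed through
\[
a_t=\sigma\sqrt{\frac{n+t}{mr}},\qquad a=a_0,\qquad b=\sqrt{\frac\Gamma r},\qquad
\phi_\lambda(z)=\min\Big\{\sqrt z,\frac z{\sqrt\lambda}\Big\}.
\]
Instead of bounding $\|\hat{\m B}-\m B\|$, we split the noise into a perturbation of the factor $\m M$ and a remainder. Neither part grows with the signal.

\begin{theorem}\label{thm:noise}
Under Assumption \ref{asm} there are a random matrix $\m F$ and random symmetric matrices $\hat{\m Q},\tilde{\m Q}$ with
\[
\hat{\m B}=(\m M+\m F)(\m M+\m F)^T+\hat{\m Q},\qquad
\tilde{\m B}=(\m M+\m F)(\m M+\m F)^T+\tilde{\m Q},
\]
such that for every $t>0$, with probability at least $1-e^{-t}$,
\[
\|\m F\|\le Ca_t,\qquad\|\hat{\m Q}\|\le C(b^2+a_t^2),\qquad\|\tilde{\m Q}\|\le C(a_tb+a_t^2).
\]
The assertions about $\tilde{\m B}$ and $\tilde{\m Q}$ are for $r\ge2$.
\end{theorem}

A deterministic inequality for perturbations of this form then gives our main result.

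\begin{theorem}\label{thm:main}
Under Assumption \ref{asm}, for every $t>0$, with probability at least $1-e^{-t}$,
\begin{align}
\ell(\hat\ps,\ps)&\le C\{\rho a_t+\phi_{\lambda_d}(\rho b^2)\}&&(r\ge1),\label{eq:usual}\\
\ell(\tilde\ps,\ps)&\le C\{\rho a_t+\phi_{\lambda_d}(\rho a_tb)\}
\le C\rho\sigma\sqrt{\frac{n+t}{mr}}\Big(1+\sqrt{\frac{\Gamma}{r\lambda_d}}\Big)&&(r\ge2).\label{eq:corr}
\end{align}
\end{theorem}

For comparison, let $\kappa=\lambda_1/\lambda_d$. Theorem 2 of \citet{ach25} assumes (c), responses bounded by $L$, and $\rho=1$. It gives a bound of order
\begin{equation}\label{eq:old}
\frac{d\sqrt\kappa}{\sqrt{\lambda_d}}\Big(\frac{L\omega\sqrt\Gamma\,n}{\sqrt{mr}}+\frac\Gamma r\Big),
\end{equation}
provided the bracket is at most a constant multiple of $\lambda_d$. In that setting, and without the proviso, \eqref{eq:usual} with $t=n$ is at most of order
\[
\omega\sqrt{\frac{\Gamma n}{mr}}+\frac{\Gamma}{r\sqrt{\lambda_d}} .
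\]
The first term is smaller by the factor $d(\kappa nL^2/\lambda_d)^{1/2}$, which is at least $d\kappa$ because $\mathrm{trace}(\m B)\le nL^2$. The second is smaller by $d\sqrt\kappa$. These factors are bounded when $d$ is bounded and $\lambda_d\asymp nL^2$, but \eqref{eq:corr} gains even then. For example, fix $n$, take $r=2$, and keep $\sigma$, $\Gamma$, $\rho$ and $1/\lambda_d$ bounded. Then the error of $\tilde\ps$ is $O(m^{-1/2})$, whereas \eqref{eq:old} does not tend to zero.

Next we show that both bounds are sharp. For $\lambda_0>0$ and $\rho_0\ge1$, let $\mathcal C$ be the class of collections, in any dimension $p$, that satisfy Assumption \ref{asm} and have $\lambda_d\ge\lambda_0$ and $\rho\le\rho_0$. Infima below are over all estimators based on the $nmr$ responses.

\begin{theorem}\label{thm:minimax}
Let $n\ge4$, $d\le n/2$ and $0<\sigma^2\le\Gamma$. For all $m,r,\lambda_0,\rho_0$,
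\[
\inf_{\check\ps}\sup_{\mathcal C}\E\,\ell(\check\ps,\ps)\asymp
\begin{cases}\rho_0a+\phi_{\lambda_0}(\rho_0b^2),&r=1,\\ \rho_0a+\phi_{\lambda_0}(\rho_0ab),&r\ge2.\end{cases}
\]
The first rate is attained by $\hat\ps$ and the second by $\tilde\ps$. Moreover, for every $r\ge1$,
\[
\sup_{\mathcal C}\E\,\ell(\hat\ps,\ps)\asymp\rho_0a+\phi_{\lambda_0}(\rho_0b^2).
\]
\end{theorem}

With one replicate, therefore, no number of queries gives uniform consistency over $\mathcal C$, while two replicates suffice. The usual embedding is not uniformly consistent for any fixed $r$. All distributions used in the lower bounds have bounded support.

The worst case in $\mathcal C$ has of order $n$ eigenvalues next to the gap. Our last result gives the rate for each individual spectrum, once the signal is strong enough. Define
\[
w_k=\begin{cases}\lambda_k/(\lambda_k-\lambda_{d+1}),&k\le d,\\ \lambda_d/(\lambda_d-\lambda_k),&k>d,\end{cases}
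\qquad \nu=\sum_{k=1}^nw_k^2,\qquad
\varepsilon=\frac\sigma{\sqrt{mr}}\Big(1+\frac b{\sqrt{\lambda_d}}\Big).
\]
Then $1\le w_k\le\rho$ and $\max\{n,\rho^2\}\le\nu\le n\rho^2$. Given numbers $\lambda_1\ge\dots\ge\lambda_n=0$ with $\lambda_d>\lambda_{d+1}$, let $\mathcal N$ consist of the collections that satisfy Assumption \ref{asm} and have
$|\lambda_k(\m B)^{1/2}-\lambda_k^{1/2}|\le\lambda_d^{1/2}/(16\rho)$ for all $k$.

\begin{theorem}\label{thm:local}
There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose Assumption \ref{asm} holds, $r\ge2$ and $\rho\varepsilon\sqrt n\le c_0\sqrt{\lambda_d}$. Then for every $t>0$, with probability at least $1-e^{-t}$,
\[
\ell(\tilde\ps,\ps)\le C\varepsilon\sqrt{\nu+\rho^2t}.
\]
If also $n\ge4$, $d\le n/2$ and $0<\sigma^2\le\Gamma$, then $\inf_{\check\ps}\sup_{\mathcal N}\E\,\ell(\check\ps,\ps)\asymp\varepsilon\sqrt\nu$.
\end{theorem}

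If the responses have norm at most $L$, then at most $2nL^2/\lambda_d$ eigenvalues exceed $\lambda_d/2$, and the others have $w_k\le2$. Hence $\nu\le6n$ whenever $\lambda_d-\lambda_{d+1}\ge L\sqrt{\lambda_d}$. In that case Theorem \ref{thm:local} gives the same rate as if $\m B$ had rank exactly $d$.

\section{Discussion}
The signal-to-noise condition of \citet{ach25} is not necessary, since \eqref{eq:usual} implies their bound, up to a constant, without it. For a concrete case, fix $m,\sigma,\Gamma$ and take $\rho=1$, $r=n^2$ and $\lambda_d=n^{-1/2}$. Their condition fails for large $n$, yet the error is $O(n^{-1/2})=o(\sqrt{\lambda_d})$. Theorem \ref{thm:minimax} gives the correct condition. For $r\ge2$, the minimax error is $o(\sqrt{\lambda_0})$ if and only if
\[
\rho_0^2\frac{\sigma^2n}{mr}+\rho_0\frac{\sigma}{r}\sqrt{\frac{\Gamma n}m}=o(\lambda_0).
\]

Regarding the design, $a$ depends on $m$ and $r$ only through the budget $mr$. The corrected embedding reaches the rate $\rho_0a$, which no allocation can beat, as soon as $r\ge\max\{2,\Gamma/\lambda_0\}$. The rest of the budget can go to new queries. When $\lambda_0\ge\rho_0b^2$, the usual embedding reaches this rate only if $r\ge c\,\Gamma\sqrt{mr}/(\sigma\sqrt{n\lambda_0})$, so its number of replicates must grow with the budget.

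Some questions remain. We treat the queries as fixed, so the error from sampling them is not included. Our upper bounds also control the largest row error, but we do not claim optimality for that loss. Finally, $\mathcal C$ restricts the spread of each response distribution, and not the means or the eigenvectors. Smaller classes may allow better rates, particularly at $r=1$, where incoherence makes diagonal imputation possible.

\section{Appendix}
We derive the theorems first, then prove the supporting propositions and lemmas, and finally list the standard facts used. Throughout,
\[
\tau=\frac\sigma{\sqrt{mr}},\quad s_k=\sqrt{\lambda_k},\quad s=s_d,\quad \m E=\m X-\E\m X,\quad \m N=\m E\m E^T-\mathrm{diag}(v_1,\dots,v_n).
\]
Write $\ps=\m U\La^{1/2}$ and $\m P=\m U\m U^T$. Let $\m U_\perp,\La_\perp$ hold the other eigenvectors and eigenvalues of $\m B$. If $\check{\m P}$ is a rank-$d$ orthogonal projector whose range contains the columns of $\check\ps$, then
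\begin{equation}\label{eq:proj}
\ell(\check\ps,\ps)\ge\|(\m I-\check{\m P})\ps\|\ge s\|\check{\m P}-\m P\|.
\end{equation}

\subsection{Proofs of presented results}
\begin{proof}[Proof of Theorem \ref{thm:noise}]
Let $\boldsymbol\Pi$ project onto the row space of $\m M$, which has dimension at most $n$. Set $\m F=\m H\m E\boldsymbol\Pi$. Since $\m H\m E\m M^T=\m F\m M^T$, the two decompositions hold with
\[
\hat{\m Q}=\m H\m E(\m I-\boldsymbol\Pi)\m E^T\m H,\qquad\tilde{\m Q}=\m H\m N\m H-\m F\m F^T .
\]
Take $1/4$-nets of the unit spheres of $\R^n$ and of the range of $\boldsymbol\Pi$, each with at most $9^n$ points. Apply Lemma \ref{lem:mom} with $q=5n+t+2$ to $\m y^T\m E\m z$, $\|\m y^T\m E\|$ and $\m y^T\m N\m y'$ at the net points. Each variable exceeds $e$ times its $L_q$ norm in absolute value with probability at most $e^{-q}$. Since $3\cdot9^{2n}e^{-q}\le e^{-t}$, with probability at least $1-e^{-t}$ we have
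\[
\|\m E\boldsymbol\Pi\|\le Ca_t,\qquad\|\m E\|\le C(b+a_t),\qquad\|\m N\|\le Ca_t(b+a_t).
\]
The three claimed bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Insert Theorem \ref{thm:noise} into Proposition \ref{prop:det}. The function $\phi=\phi_{\lambda_d}$ is increasing and $\phi(z)/z$ is nonincreasing. Hence $\phi$ is subadditive, and $\phi(Cz)\le C\phi(z)$ for $C\ge1$. It remains to note that $\phi(\rho a_t^2)\le\rho a_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bounds follow by integrating Theorem \ref{thm:main}, using $a_t\le a\sqrt{1+t}$. For the lower bounds write $\rho=\rho_0$ and $\phi=\phi_{\lambda_0}$.

\textit{A bound for every $r$.} Take $s=2\max\{\sqrt{\lambda_0},\rho a,\sqrt{\rho ab}\}$ and the spectrum
\[
\lambda_1=\dots=\lambda_d=s^2,\qquad\lambda_{d+1}=\dots=\lambda_{n-1}=(1-1/\rho)s^2,\qquad\lambda_n=0.
\]
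Then $\rho\varepsilon\sqrt n=\rho a(1+b/s)\le s$. The collections of Proposition \ref{prop:cube}(i) lie in $\mathcal C$, and $n-1-d\ge n/4$. So the minimax risk is at least $c\rho a(1+b/s)$. If $b\le\rho a$ then $\phi(\rho ab)\le\rho a$. Otherwise $\rho ab/s=\phi(\rho ab)/2$. In both cases the risk is at least $c\{\rho a+\phi(\rho ab)\}$.

\textit{The term $\phi(\rho b^2)$.} Let $p_0=\lfloor\Gamma/\sigma^2\rfloor$, and let $\m h$ be the normalized first column of $\m H$. Take $\m B_0$ from Proposition \ref{prop:bias}, for a value $\zeta$ chosen below. Let the first $n$ coordinates of every response of $f_i$ be the $i$-th row of $\m B_0^{1/2}$. Append $p_0$ coordinates, which are zero for $i\ge2$ and are independent and uniform on $\{\pm\sigma/2\}$ for $i=1$. This collection has $\m B=\m B_0$ and lies in $\mathcal C$, by case (b). Its sample matrix is
\[
\hat{\m B}=\m B_0+T\m h\m h^T,\qquad T=(1-1/n)\|\m E\|_F^2,\qquad \E T=(1-1/n)\frac{p_0\sigma^2}{4r}\asymp b^2 .
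\]

If $r=1$, then $T$ is constant, and we take $\zeta=T$. The law of the data is also a mixture of deterministic collections, one for each value of the signs. Each of these has population matrix $\m B_0+\zeta\m h\m h^T$ and lies in $\mathcal C$. The two targets are at distance at least $\phi(\rho\zeta)/5$. By the triangle inequality, every estimator has worst-case risk at least $\phi(\rho\zeta)/10$.

For $\hat\ps$ and general $r$, take $\zeta=\E T/2$. Sums of independent uniform signs have kurtosis at most $3$, so $\E T^2\le3(\E T)^2$. The Paley--Zygmund inequality gives $\mathbb P(T\ge\zeta)\ge1/12$. Hence $\E\,\ell(\hat\ps,\ps)\ge\phi(\rho\zeta)/60$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For $t>n$ the bound follows from \eqref{eq:corr}. Let $t\le n$. Since $a\le s$, on the event of Theorem \ref{thm:noise} we have $\|\m F\|+\|\tilde{\m Q}\|/s\le C\varepsilon\sqrt n$. So Proposition \ref{prop:lin} applies when $c_0$ is small. Together with Proposition \ref{prop:Z} and $\nu\ge n$, it gives the bound with probability at least $1-Ce^{-t}$. As $\nu\ge\rho^2$, shifting $t$ by a constant removes the factor $C$ from the probability.

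We have $s_d-s_{d+1}\ge s/(2\rho)$. Also, for $l\le d<k$, the ratio $\lambda_l/(\lambda_l-\lambda_k)$ is within a factor $2$ of $s_l/(s_l-s_k)$. Thus $s,\rho,\nu,\varepsilon$ vary by bounded factors over $\mathcal N$. After decreasing $c_0$, integration in $t$ gives the minimax upper bound.

Let $\nu_1$ and $\nu_2$ be the values of $\sum_{k\in K}w_k^2$ in cases (i) and (ii) of Proposition \ref{prop:cube}, with an empty sum equal to zero. The remaining indices contribute at most $1+4d\le3n\le12\nu_1$ to $\nu$. So $\max\{\nu_1,\nu_2\}\ge\nu/14$, and that proposition gives the lower bound.
\end{proof}

\subsection{Proofs of supporting propositions}
\begin{proposition}\label{prop:det}
Let $\m B'=\m Y\m Y^T+\m Q$, where $\m Y=\m M+\m F$, $\m Q$ is symmetric, $\|\m F\|\le\alpha$ and $\|\m Q\|\le\beta$. Then $\ps'=\cmds(\m B')$ satisfies
\[
\ell(\ps',\ps)\le20\{\rho\alpha+\phi_{\lambda_d}(\rho\beta)\}.
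\]
\end{proposition}
\begin{proof}
Let $\m U',\La'$ hold the top $d$ eigenvectors and eigenvalues of $\m B'$, and let $\m P'=\m U'\m U'^T$. Set
\[
\theta=\|\m P'-\m P\|\le1,\qquad x=\|(\m I-\m P')\ps\|\ge s\theta,\qquad y=\|(\m I-\m P')\m Y\|.
\]
Weyl's inequalities give $\|(\m I-\m P')\m B'\|\le(s_{d+1}+\alpha)^2+\beta$. Since $\m Y\m Y^T=\m B'-\m Q$, it follows that $y\le s+\alpha+\sqrt{2\beta}$. Now
\[
\ps=\m B\m U\La^{-1/2}=(\m B'-\m F\m M^T-\m Y\m F^T-\m Q)\m U\La^{-1/2},
\]
and $\m V=\m M^T\m U\La^{-1/2}$ has orthonormal columns. Multiply by $\m I-\m P'$, which commutes with $\m B'$. This gives
\[
x\le\frac{\{(s_{d+1}+\alpha)^2+\beta\}\theta}{s}+\alpha+\frac{y\alpha+\beta}s\le\Big(1-\frac1\rho\Big)s\theta+\eta_0,\qquad\eta_0=4\alpha+\frac{3(\alpha^2+\beta)}s .
\]
Using also $\m P'-\m P=\m P'(\m I-\m P)-(\m I-\m P')\m P$, we obtain
\begin{equation}\label{eq:x}
s\theta\le x\le\min\{\rho\eta_0,\ s\theta+\eta_0\},\qquad\|(\m P'-\m P)\m M\|\le s\theta+x .
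\end{equation}

Take a polar decomposition $\m U'^T\m Y=\m S\m V'^T$, with $\m S\succeq0$ and $\m V'^T\m V'=\m I_d$. Then $\|\m S^2-\La'\|\le\beta$, so $\|\m S^2-\La'_+\|\le2\beta$, where $\La'_+$ is the positive part. Put $\delta=\|\m S-(\La'_+)^{1/2}\|$. By Lemma \ref{lem:alg}(ii), $\delta\le\sqrt{2\beta}$, and $\delta\le\beta/\lambda_d(\m B')^{1/2}$ if $\lambda_d(\m B')>0$. Since $\m P\m M=\ps\m V^T$, Lemma \ref{lem:alg}(i) yields
\[
\ell(\ps',\ps)\le\sqrt2\,(\delta+\|\m P'\m Y-\m P\m M\|).
\]

Let $z=\rho\beta$. Suppose first that $s\ge2(\alpha+\sqrt z)$. Then $\lambda_d(\m B')\ge(s-\alpha)^2-\beta\ge s^2/4$, and \eqref{eq:x} gives
\begin{equation}\label{eq:strong}
\ell(\ps',\ps)\le\sqrt2\,(2\beta/s+\alpha+2x)\le\sqrt2\,(12\rho\alpha+8z/s).
\end{equation}
Here $z/s=\phi_{\lambda_d}(z)$, so the claim holds.

Suppose instead that $s<2(\alpha+\sqrt z)$. From $\|\m P'\m Y-\m P\m M\|\le y+\alpha+s$ we get
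\[
\ell(\ps',\ps)\le\sqrt2\,(2s+2\alpha+2\sqrt{2\beta})\le\sqrt2\,(6\alpha+7\sqrt z).
\]
In this case $z/s\ge(\sqrt z-\alpha)/2$, so $\sqrt z\le\alpha+2\phi_{\lambda_d}(z)$. The claim follows because $14\sqrt2<20$.
\end{proof}

\begin{proposition}\label{prop:lin}
In Proposition \ref{prop:det}, let $\eta=\alpha+\beta/s$ and suppose $\rho\eta\le s/32$. Put $\m G=\m B'-\m B$, and let $\m Z$ have entries $Z_{kl}=\m u_k^T\m G\m u_l/(\lambda_l-\lambda_k)$ for $l\le d<k$. Then $\ell(\ps',\ps)\le C(\eta+s\|\m Z\|)$.
\end{proposition}
\begin{proof}
We are in the first case of the preceding proof, with $\eta_0\le6\eta$ and $\theta\le1/2$. Put $\m J=\m P'-\m P$ and $\m T=\m U_\perp^T\m P'\m U$. Then $\|\m T\|\ge\theta\sqrt{1-\theta^2}\ge\theta/2$. The identity $\m P'\m B'=\m B'\m P'$ gives
\[
\m T\La-\La_\perp\m T=\m U_\perp^T\m G\m U+\m R,\qquad\m R=\m U_\perp^T(\m G\m J-\m J\m G)\m U .
\]
The matrix $\m Z$ solves the same equation without $\m R$. Hence $\m T-\m Z=\La_\perp(\m T-\m Z)\La^{-1}+\m R\La^{-1}$, and so $\|\m T-\m Z\|\le\rho\|\m R\La^{-1}\|$.

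Expand $\m G=\m F\m M^T+\m M\m F^T+\m F\m F^T+\m Q$. If $\|\m A\|\le1$ and $\|\m A^T\m M\|\le s$, then \eqref{eq:x} gives
\[
\|\m A^T\m G\m J\|\le\alpha(2s\theta+6\eta)+s\alpha\theta+(\alpha^2+\beta)\theta\le\eta(4s\theta+6\eta).
\]
Taking $\m A=\m U_\perp$ and $\m A=s^2\m U\La^{-1}$ shows that $\|\m R\La^{-1}\|\le2\eta(4s\theta+6\eta)/s^2$. Therefore $s\theta/2\le s\|\m Z\|+(4s\theta+6\eta)/16$, which implies $s\theta\le4s\|\m Z\|+2\eta$. Insert $x\le s\theta+6\eta$ into the first inequality of \eqref{eq:strong}.
\end{proof}

\begin{proposition}\label{prop:Z}
Let Assumption \ref{asm} hold, with $r\ge2$, $a\le s$ and $0<t\le n$. For $\m G=\tilde{\m B}-\m B$, with probability at least $1-Ce^{-t}$ we have $s\|\m Z\|\le C\varepsilon\sqrt{\nu+\rho^2t}$.
\end{proposition}
\begin{proof}
For $l\le d<k$ we have $\lambda_l/(\lambda_l-\lambda_k)\le\min\{w_k,w_l\}$. Let $\mathcal J$ be a set of pairs on which this minimum is at most $w$, and let $\m y,\m z$ be unit vectors. Then
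\[
\sum_{\mathcal J}y_kz_lZ_{kl}=\langle\m A,\m G\rangle=\langle\m H(\m A+\m A^T)\m M,\m E\rangle+\langle\m H\m A\m H,\m N\rangle,\qquad
\m A=\sum_{\mathcal J}\frac{y_kz_l\,\m u_k\m u_l^T}{\lambda_l-\lambda_k}.
\]
Here $\|\m A\|_F\le w/s^2$, and both $\|\m A\m M\|_F$ and $\|\m A^T\m M\|_F$ are at most $w/s$. For $1\le q\le5n$ we have $\tau\sqrt q\le3s$, so Lemma \ref{lem:mom} gives
\begin{equation}\label{eq:form}
|\langle\m A,\m G\rangle|_q\le Cw\varepsilon\sqrt q/s .
\end{equation}

Call an integer $j\ge0$ a level if some $w_k$ lies in $[2^j,2^{j+1})$, and let $n_j=\#\{k:w_k\ge2^j\}$. Over the levels, the $n_j$ are distinct positive integers. Let $\m Z_j$ keep the entries of $\m Z$ with $w_k\le w_l$ and $w_k\in[2^j,2^{j+1})$. Let $\m Z_j'$ keep those with $w_l<w_k$ and $w_l\in[2^j,2^{j+1})$. Then $\m Z=\sum_j(\m Z_j+\m Z_j')$.

Each of $\m Z_j,\m Z_j'$ is supported on at most $n_j$ rows and columns in total. Apply \eqref{eq:form} with $q=4n_j+t$ on nets having at most $9^{n_j}$ pairs of points. Outside an event of probability $2\sum_je^{-n_j-t}\le Ce^{-t}$, all levels satisfy
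\[
s\max\{\|\m Z_j\|,\|\m Z_j'\|\}\le C2^j\varepsilon\sqrt{n_j+t}.
\]
The $\m Z_j$ occupy disjoint rows, so $\|\sum_j\m Z_j\|^2\le\sum_j\|\m Z_j\|^2$. The same holds for the $\m Z'_j$, which occupy disjoint columns. Finally, $\sum_j4^j(n_j+t)\le\frac43(\nu+\rho^2t)$.
\end{proof}

\begin{proposition}\label{prop:cube}
Let $r\ge1$, $d\le n-2$ and $0<\sigma^2\le\Gamma$. Fix a spectrum with $\lambda_n=0$ and $\rho\varepsilon\sqrt n\le s$. Choose either
\begin{enumerate}
\item[(i)] $j=d$ and $K=\{d+1,\dots,n-1\}$, or
\item[(ii)] $j=d+1$ and $K=\{k\le d:\lambda_k\le2\lambda_{d+1}\}$, if this set is nonempty.
\end{enumerate}
There is a finite subset of $\mathcal N$ on which every estimator has worst-case risk at least $c\varepsilon(\sum_{k\in K}w_k^2)^{1/2}$. In case (i), its members have $\lambda_d(\m B)\ge\lambda_d$ and $\lambda_{d+1}(\m B)\le\lambda_{d+1}$.
\end{proposition}
\begin{proof}
We use Assouad's method. In both cases $s/\sqrt2\le s_j\le s$. Fix an orthonormal basis $(\m u_k)$ with $\m u_n=\m 1/\sqrt n$. Let $\delta=c_1\varepsilon$ for a small absolute constant $c_1\le1/16$. For $\m z\in\{\pm1\}^K$ put
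\[
\vt_{\m z}=s_j\m u_j+\delta\sum_{k\in K}z_k\m u_k,\qquad\m B^-=\sum_{k\ne j}\lambda_k\m u_k\m u_k^T,\qquad\m B_{\m z}=\m B^-+\vt_{\m z}\vt_{\m z}^T .
\]
This changes one column of the factor $[s_1\m u_1|\cdots|s_n\m u_n]$ by at most $\delta\sqrt n\le s/(16\rho)$. By Weyl's inequality, $\m B_{\m z}$ meets the spectral constraint of $\mathcal N$. Let $\mathbb P_{\m z}$ be the mixture that Lemma \ref{lem:test} attaches to $\vt_{\m z}$. For small $c_1$, mixtures whose indices differ in one sign are at total variation distance at most $1/2$.

The space $\mathcal V=\mathrm{span}\{\m u_k:k\in K\cup\{j\}\}$ is invariant under $\m B_{\m z}$, and the spectrum of the restriction does not depend on $\m z$. In case (i), the largest eigenvalue on $\mathcal V$ is at least $\|\vt_{\m z}\|^2\ge\lambda_d$, and the second is at most $\lambda_{d+1}$ by interlacing. This proves the last assertion.

In both cases, apply Weyl's inequality on $\mathcal V$ and recall that $s/(16\rho)\le(s_d-s_{d+1})/8$. Exactly one eigenvalue $\lambda'$ of the restriction lies on the same side of the gap as $\lambda_j$, and $|\sqrt{\lambda'}-s_j|\le s/(16\rho)$. Its eigenvector is proportional to $(\lambda'\m I-\m B^-)^{-1}\vt_{\m z}$, with the inverse taken on $\mathcal V$. It is therefore proportional to
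\[
\m u_j+\sum_{k\in K}z_k\chi_k\m u_k,\qquad\chi_k=\frac{\delta\lambda'}{s_j(\lambda'-\lambda_k)} .
\]
Since $|\lambda'-\lambda_k|\asymp|\lambda_j-\lambda_k|\asymp s^2/w_k$, we have $|\chi_k|\asymp\delta w_k/s$. In particular $\sum_k\chi_k^2\le1$ for small $c_1$. On $\mathcal V$, the top-$d$ projector $\m P_{\m z}$ of $\m B_{\m z}$ projects onto this vector in case (i), and onto its orthogonal complement in case (ii). Hence
\[
\m u_k^T\m P_{\m z}\m u_j=z_k\pi_k\qquad(k\in K),
\]
where $\pi_k$ does not depend on $\m z$ and $|\pi_k|\ge c\delta w_k/s$.

Given an estimator $\check\ps$, take $\check{\m P}$ as in \eqref{eq:proj}, and let $\check z_k$ be the sign of $\pi_k\m u_k^T\check{\m P}\m u_j$. By \eqref{eq:proj},
\[
\ell(\check\ps,\cmds(\m B_{\m z}))\ge\frac s2\Big(\sum_k\pi_k^2\,\mathbb I\{\check z_k\ne z_k\}\Big)^{1/2}\ge\frac s2\cdot\frac{\sum_k\pi_k^2\,\mathbb I\{\check z_k\ne z_k\}}{(\sum_k\pi_k^2)^{1/2}} .
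\]
For uniform $\m z$, the total variation bound shows that each event $\check z_k\ne z_k$ has probability at least $1/4$. The average risk is thus at least $(s/8)(\sum_k\pi_k^2)^{1/2}$.
\end{proof}

\begin{proposition}\label{prop:bias}
Let $d\le n-2$ and $\zeta>0$, and let $\m h\perp\m 1$ be a unit vector. There is $\m B_0\succeq0$ with $\m B_0\m 1=\m 0$ such that $\m B_0$ and $\m B_0+\zeta\m h\m h^T$ meet the spectral constraints of $\mathcal C$, and for all $\zeta'\ge\zeta$,
\[
\ell\big(\cmds(\m B_0+\zeta'\m h\m h^T),\cmds(\m B_0)\big)\ge\phi_{\lambda_0}(\rho_0\zeta)/5 .
\]
\end{proposition}
\begin{proof}
If $\rho_0<2$, let $\m B_0$ be $\lambda_0$ times a rank-$d$ projector that fixes $\m h$ and annihilates $\m 1$. Comparing the spectral norms of the two embeddings, the loss is at least
\[
\sqrt{\lambda_0+\zeta}-\sqrt{\lambda_0}\ge\phi_{\lambda_0}(\zeta)/(1+\sqrt2)\ge\phi_{\lambda_0}(\rho_0\zeta)/5 .
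\]

If $\rho_0\ge2$, put $S=\max\{\lambda_0,\rho_0\zeta\}$ and choose a unit vector $\m h'$ orthogonal to $\m h$ and $\m 1$. In the basis $\m h,\m h'$, let $\m B_0$ act as
\[
\begin{pmatrix}S-\zeta/2&S/\rho_0\\S/\rho_0&S\end{pmatrix}\succeq0 .
\]
Give it the eigenvalue $2S$ on $d-1$ further directions orthogonal to $\m 1$, and zero elsewhere. Both before and after adding $\zeta\m h\m h^T$, the larger eigenvalue of the block lies in $[S,2S]$ and exceeds the smaller by at least $2S/\rho_0$. So the constraints hold.

After adding $\zeta'\m h\m h^T$, for any $\zeta'\ge0$, the smaller eigenvalue of the block is below $S$. The leading eigenvector of the block makes the angle $\frac\pi4-\frac12\arctan\{\rho_0(\zeta'-\zeta/2)/(2S)\}$ with $\m h$. Between $\zeta'=0$ and any $\zeta'\ge\zeta$, it turns by an acute angle of at least $\arctan\{\rho_0\zeta/(4S)\}$, whose sine is at least $\rho_0\zeta/(5S)$. By \eqref{eq:proj}, the loss is at least $\rho_0\zeta/(5\sqrt S)$, as claimed.
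\end{proof}

\subsection{Proofs of Lemmas}
\begin{lemma}\label{lem:alg}
(i) If $\m V,\m V'$ each have $d$ orthonormal columns, then $\ell(\ps',\ps)\le\sqrt2\,\|\ps'\m V'^T-\ps\m V^T\|$.

(ii) If $\m S_1,\m S_2\succeq0$ and $\delta=\|\m S_1-\m S_2\|$, then $\delta\max\{\delta,\lambda_{\min}(\m S_1)\}\le\|\m S_1^2-\m S_2^2\|$.
\end{lemma}
\begin{proof}
(i) Take a singular value decomposition $\m V'^T\m V=\m W_1\mathrm{diag}(c_k)\m W_2^T$, so that $c_k\in[0,1]$. For a unit vector $\m u$, put $\m y=\m W_1^T\ps'^T\m u$ and $\m z=\m W_2^T\ps^T\m u$. Then
\[
\|\m V'\ps'^T\m u-\m V\ps^T\m u\|^2=\sum_k(y_k^2+z_k^2-2c_ky_kz_k)\ge\tfrac12\|\m y-\m z\|^2 .
\]
The inequality holds term by term, as one checks at $c_k=0$ and $c_k=1$. Now use $\m W=\m W_1\m W_2^T$.

(ii) Let $\m u$ be a unit eigenvector of $\m S_1-\m S_2$ with eigenvalue $\pm\delta$. Then $|\m u^T(\m S_1^2-\m S_2^2)\m u|=\delta\,\m u^T(\m S_1+\m S_2)\m u$. The last factor is at least $\delta$ and at least $\lambda_{\min}(\m S_1)$.
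\end{proof}

\begin{lemma}\label{lem:mom}
Let Assumption \ref{asm} hold. For $q\ge1$ and deterministic $\m A$ of the appropriate size with $\|\m A\|_F\le1$,
\[
|\langle\m A,\m E\rangle|_q\le C\tau\sqrt q,\qquad\big|\,\|\m A^T\m E\|_F\big|_q\le C(b+\tau\sqrt q).
\]
If $r\ge2$, then also $|\langle\m A,\m N\rangle|_q\le C\tau\sqrt q\,(b+\tau\sqrt q)$.
\end{lemma}
\begin{proof}
Let $\Phi$ be convex and $c_{ijk}$-Lipschitz in each $\m x_{ijk}$, with $\sum c_{ijk}^2\le1/(mr)$. Reveal the responses one at a time. Each martingale increment of $\Phi$ is a centered convex $c_{ijk}$-Lipschitz function of the new response. So Assumption \ref{asm} gives $\E e^{u(\Phi-\E\Phi)}\le e^{u^2\tau^2/2}$ for $u\ge0$, and hence $|(\Phi-\E\Phi)_+|_q\le C\tau\sqrt q$.

For $\Phi=\pm\langle\m A,\m E\rangle$, take $c_{ijk}$ to be the norm of the $(i,j)$ block of $\m A$ divided by $r\sqrt m$. For $\Phi=\|\m A^T\m E\|_F$, take the norm of the $i$-th row of $\m A$ divided by $r\sqrt m$. In the latter case $\E\Phi^2\le b^2$, because the rows of $\m E$ are independent and centered, with mean squared norm at most $b^2$. This proves the first two bounds.

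For the third, split the $r$ replicates uniformly at random into groups of sizes $\lfloor r/2\rfloor$ and $\lceil r/2\rceil$, independently for each $(i,j)$. Let $\m E',\m E''$ be the analogues of $\m E$ for the two groups. We claim that the average of $\m E'\m E''^T$ over the splits is $\m N$. Off the diagonal, this holds because different rows are split independently. On the diagonal, with $\boldsymbol\xi_{ijk}=\m x_{ijk}-\E\m x_{ijk}$, both sides equal
\[
\frac1{mr(r-1)}\sum_j\sum_{k\ne k'}\boldsymbol\xi_{ijk}^T\boldsymbol\xi_{ijk'} .
\]
By Jensen's inequality, it suffices to bound the $L_q$ norm of $\langle\m A,\m E'\m E''^T\rangle=\langle\m A^T\m E',\m E''\rangle$ for a fixed split. Then $\m E'$ and $\m E''$ are independent, and each uses at least $r/3$ replicates. Apply the first bound to $\m E''$ conditionally on $\m E'$, and then the second bound to $\m E'$.
\end{proof}

\begin{lemma}\label{lem:test}
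Let $0<\sigma^2\le\Gamma$, $s>0$ and $\varepsilon=\tau(1+b/s)$. Let $\m B^-\succeq0$ satisfy $\m B^-\m 1=\m 0$. For each $\vt\perp\m 1$ with $\|\vt\|\le2s$, there is a finite mixture $\mathbb P_{\vt}$ of collections with the following properties. Every component has bounded support, satisfies Assumption \ref{asm}, and has $\m B=\m B^-+\vt\vt^T$. The laws of the data satisfy
\[
\mathrm{TV}(\mathbb P_{\vt},\mathbb P_{\vt'})\le C\|\vt-\vt'\|/\varepsilon .
\]
\end{lemma}
\begin{proof}
Let the first $n$ coordinates of every response of $f_i$ be the $i$-th row of $(\m B^-)^{1/2}$. We append random coordinates in one of two ways.

Suppose $b\le16s$, so that $\varepsilon\le17\tau$. Append one coordinate, equal to $\vartheta_i$ plus noise with density $\sigma^{-1}\cos^2(\pi x/(2\sigma))$ on $[-\sigma,\sigma]$. Case (a) applies. The derivative of the square root of this density has $L_2$ norm $\pi/(2\sigma)$. So the squared Hellinger distance between the laws of the data is at most $mr\pi^2\|\vt-\vt'\|^2/(4\sigma^2)$, which proves the claim.

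Suppose $b>16s$, so that $\varepsilon\le2\tau b/s$. Put $p_0=\lfloor\Gamma/\sigma^2\rfloor$ and draw independent uniform signs $\epsilon_{jl}$ for $j\le m$, $l\le p_0$. Given the signs, append $p_0$ independent coordinates with values $\pm\sigma/2$, where the $l$-th has mean $\epsilon_{jl}\vartheta_i/\sqrt{p_0}$ under $F_{ij}$. Case (b) applies, and $\m B=\m B^-+\vt\vt^T$ for every choice of signs.

Define $\m y\in\R^{nr}$ by $y_{(i,k)}=2\vartheta_i/(\sigma\sqrt{p_0})$. Then $\|\m y\|\le\sqrt8\,\|\vt\|/b\le y_*$, where $y_*=6s/b\le1/2$. In particular the prescribed means are feasible. Under the mixture, the $mp_0$ groups of observations indexed by $(j,l)$ are independent. The sign pattern $\boldsymbol\xi\in\{\pm1\}^{nr}$ of one group has, relative to the uniform law, the density
\[
\tfrac12\prod_e(1+y_e\xi_e)+\tfrac12\prod_e(1-y_e\xi_e)=\sum_{|S|\text{ even}}\ \prod_{e\in S}y_e\xi_e .
\]
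By the arithmetic-geometric mean inequality, this is at least $\prod_e(1-y_e^2)^{1/2}\ge1/2$. By Parseval's identity, the squared Hellinger distance for one group is therefore at most
\[
2\sum_{k\ge2}\|\m y^{\otimes k}-\m y'^{\otimes k}\|^2\le2\sum_{k\ge2}k^2y_*^{2k-2}\|\m y-\m y'\|^2\le\frac{Cs^2\|\vt-\vt'\|^2}{b^4}.
\]
Summing over the $mp_0\le b^2/\tau^2$ groups gives at most $C\|\vt-\vt'\|^2/\varepsilon^2$.
\end{proof}

\subsection{Key results used from other papers}\label{sec:known}
\textit{Concentration.} A variable $V$ confined to an interval of length $l$ satisfies $\log\E e^{V-\E V}\le l^2/8$ \citep[Lemma 2.2]{blm}. This gives case (a). A convex $l$-Lipschitz function $V$ of independent $[0,1]$-valued variables satisfies $\log\E e^{V-\E V}\le l^2/2$ \citep[Theorems 6.7 and 6.10 and their proofs]{blm}. This gives case (b). Under a density $e^{-U}$ with convex support and $\nabla^2U\succeq\omega^{-2}\m I$, every $l$-Lipschitz function $V$ satisfies $\log\E e^{V-\E V}\le\omega^2l^2/2$ \citep[Section 5.1]{ledoux}. This gives case (c), since a response is a $\|\Si_{ij}\|^{1/2}$-Lipschitz affine function of the standardized vector.

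\textit{Nets.} The unit sphere of $\R^k$ has a $1/4$-net with at most $9^k$ points. The spectral norm of a matrix is at most twice the maximum of its bilinear form over two such nets \citep[Sections 4.2 and 4.4]{ver}.

\textit{Testing.} The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products and is at least $\mathrm{TV}(P,Q)^2$. The two error probabilities of any test between $P$ and $Q$ sum to at least $1-\mathrm{TV}(P,Q)$ \citep[Section 2.4]{tsy}.

\end{document}
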